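\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\ASV}{\mathsf{ASV}}
\newcommand{\BR}{\mathsf{BR}}
\newcommand{\MP}{\underline{\mathsf{MP}}}
\newcommand{\MPsup}{\overline{\mathsf{MP}}}
\newcommand{\Pay}{\mathsf{Pay}}
\newcommand{\Poly}{\mathsf{Poly}}
\newcommand{\Leaf}{\mathsf{Leaf}}
\newcommand{\Step}{\mathsf{Step}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\last}{\mathsf{last}}
\newcommand{\arena}{\mathcal{A}}
\newcommand{\Exp}{\mathbb{E}}

\title{Approximating the Adversarial Stackelberg Value\\
in Stochastic Mean-Payoff Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

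\begin{abstract}
Filiot, Gentilini and Raskin showed that the adversarial Stackelberg value of a
mean-payoff game on a deterministic arena is computable, and that its threshold
problem is in \textsf{NP}. We study this value on turn-based stochastic arenas,
with pure strategies as in their work. Once a single zero-sum game on the same
graph has been solved, we approximate the value within $\epsilon W$ in time
polynomial in the size of the arena, $1/\epsilon$ and $1/\delta$. Here $W$ is
the largest absolute weight and $\delta$ is the least transition probability.
For arenas with fair coins, this is a fully polynomial additive approximation
scheme relative to the zero-sum game. We do not relax the rationality of the
follower, and we assume neither discounting nor ergodicity. The exact threshold
problem is \textsf{PSPACE}-hard, already with fair coins. For deterministic
discounted-sum games, we obtain a pseudo-polynomial algorithm for the gap
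problem and \textsf{PSPACE}-hardness of the threshold problem.
\end{abstract}

\section{Introduction}

This paper is about two-player games of infinite duration on weighted graphs,
where each player has a payoff function of their own and some moves are made by
chance. We consider the Stackelberg way of playing such a game. Player~0, the
\emph{leader}, makes her strategy public. Player~1, the \emph{follower}, then
maximizes his own payoff. If he has several best responses, the leader must be
ready for the one that is worst for her. The supremum of the payoffs that she
can guarantee in this way is the \emph{adversarial Stackelberg value} ($\ASV$).
In synthesis, it measures the quality of a program against all of its rational
users.

Filiot, Gentilini and Raskin~\cite{FGR} studied the $\ASV$ for the mean-payoff
function on deterministic arenas. They proved that it is computable and that
deciding $\ASV(v)>c$ is in \textsf{NP}. Their certificate is a single play,
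which can be built from two simple cycles.

With chance moves, a certificate is a tree of plays, and three difficulties
appear together. First, the payoffs that pure strategies can induce do not form
a convex set, so the usual linear programs for Markov decision processes do not
describe them. Second, the value is discontinuous in the weights of the
follower~\cite{BGR}, so his payoffs cannot be rounded. Third, plays can take
exponentially long to settle, even with fair coins: think of waiting for $n$
heads in a row. So the payoffs of the leader cannot be rounded at every step
either.

\paragraph{Main contributions}
We keep the definition of the value from~\cite{FGR}, including pure strategies
with unrestricted memory, and we allow arbitrary turn-based stochastic arenas.
Our main result (Theorem~\ref{thm:main}) approximates the $\ASV$ within
$\epsilon W$, where $W$ is the largest absolute weight. The algorithm needs
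optimal strategies for one zero-sum game on the same graph. After that, it runs
in time polynomial in the size of the arena, $1/\epsilon$ and $1/\delta$, where
$\delta$ is the least transition probability. In particular, the $\ASV$ of every
such game can be computed to any precision. Without chance vertices the method
is exact, so it contains the two results of~\cite{FGR} recalled above.

We first characterize the $\ASV$ by witnesses in which every history must leave
the follower more than his threat value (Theorem~\ref{thm:witness}). The central
step shows that a near-optimal witness needs to come close to this bound only
polynomially often in expectation, however long its plays are
(Lemma~\ref{lem:slack}). Between those moments, we cover many steps at once by a
linear program. This program uses lotteries, which the leader does not have. We
simulate them with the chance moves that have just occurred, without lowering
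the expected payoff of the follower (Lemma~\ref{lem:sound}).

We also show that approximation is a reasonable goal (Theorem~\ref{thm:hard}).
With fair coins, deciding $\ASV(v)>0$ is \textsf{PSPACE}-hard. So the
\textsf{NP} bound of~\cite{FGR} does not extend to stochastic arenas unless
$\mathsf{NP}=\mathsf{PSPACE}$. Moreover, $1/\epsilon$ cannot be replaced by
$\log(1/\epsilon)$ in our bound unless $\mathsf{P}=\mathsf{NP}$. Finally, the
$\ASV$-gap problem for deterministic discounted-sum games, shown decidable
in~\cite{FGR}, is solvable in pseudo-polynomial time (Corollary~\ref{cor:ds}).

Our algorithm approximates the value; we do not claim that it outputs a small
strategy. We leave open whether $1/\delta$ can be replaced by $\log(1/\delta)$,
and whether the exact threshold problem is decidable.

\paragraph{Closely related work}
Balachander, Guha and Raskin~\cite{BGR} continued the study of~\cite{FGR} on
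deterministic arenas, with results on memory and on followers who are only
approximately rational.

Commitment in the presence of chance has mostly been studied with a follower who
breaks ties in favour of the leader. On finite trees the problem is
\textsf{NP}-hard~\cite{LC}, and Bo\v{s}ansk\'y et al.~\cite{BBHMS} give fully
polynomial approximation schemes, one of them for pure strategies. This is the
closest precedent for our theorem. From it, and from McMahan's scheme for
finite-horizon constrained decision processes~\cite{McM}, we take the knapsack
idea of rounding the objective while optimizing the constrained quantity
exactly. On its own, this idea loses a rounding error at each step.

Zhang, Cheng and Conitzer treat the incentives of the follower as participation
constraints on every history~\cite{ZCC1,ZCC2}, as our witnesses do. They obtain
exact algorithms for a finite horizon and, in~\cite{ZCC1}, an approximation
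under discounting. Gan and Mandal~\cite{GM} study related constraints with a
fixed discount factor. These works allow randomized or correlated policies,
which make the sets of payoffs convex.

Three further tools are borrowed. Witnesses backed by punishments come
from~\cite{FGR}. Merging two weights into a lexicographic zero-sum game is
familiar from secure equilibria~\cite{BMR}. Our removal of lotteries is an
instance of the Shapley--Folkman argument~\cite{Starr}.

\paragraph{Structure of the paper}
Sect.~\ref{sec:prelim} fixes the model and recalls standard facts.
Sect.~\ref{sec:mp} proves the main theorem. Sect.~\ref{sec:ds} treats
discounted-sum games and lower bounds.

\section{Preliminaries and notations}\label{sec:prelim}

\paragraph{Arenas}
A \emph{stochastic arena}
$\arena=(V,E,\langle V_0,V_1,V_c\rangle,p,w_0,w_1)$ is a finite directed
multigraph in which every vertex has an outgoing edge. Each vertex belongs to
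Player~0, to Player~1 or to chance. An edge $e$ leaving a chance vertex has a
rational probability $p_e>0$, and these probabilities sum to $1$ at each chance
vertex. The weights $w_0,w_1:E\to\mathbb Z$ are written in binary, and $W$ is
their largest absolute value (we assume $W\geq1$).

A chance vertex with one outgoing edge can be given to Player~0, so we assume
that there is none. Let $\delta$ be the least $p_e$, or $1/2$ if
$V_c=\varnothing$. Then $\delta\leq p_e\leq 1-\delta$, and a chance vertex has
at most $1/\delta$ outgoing edges. The arena \emph{has fair coins} if
$\delta=1/2$. A \emph{sink $(x,y)$} is a vertex whose only outgoing edge is a
loop with weights $(x,y)$.

\paragraph{Plays, strategies and payoffs}
A \emph{play} is an infinite path. A \emph{history} $h$ is a finite path, and
$\last(h)$ is its last vertex. For a weight function $w$, let $\MP_w$ and
$\MPsup_w$ be the lower and upper limits of the average weight along a play. We
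write $\MP_i$ for $\MP_{w_i}$.

A \emph{strategy} of Player~$i$ maps each history ending in $V_i$ to an outgoing
edge. It is \emph{memoryless} if it depends only on the last vertex. We use
$\sigma$ for strategies of Player~0 and $\tau$ for those of Player~1. A
\emph{policy} is a pair of strategies, viewed as a single controller. From an
initial vertex $v$, Player~$i$ receives
$\Pay_i(\sigma,\tau)=\Exp_v^{\sigma,\tau}[\MP_i]$.

\paragraph{Best responses and the adversarial Stackelberg value}
For $\eta\geq0$, let $\BR^\eta(\sigma)$ be the set of strategies $\tau$ with
$\Pay_1(\sigma,\tau)\geq\sup_{\tau'}\Pay_1(\sigma,\tau')-\eta$. As
in~\cite{FGR}, we define\footnote{In~\cite{FGR}, a response must be optimal from
all initial vertices at once. This gives the same $\ASV(v)$: Player~0 can play
memorylessly on histories that do not start in $v$, and then exact best
responses exist from the other vertices.}
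\[
\ASV(\sigma)(v)=\sup_{\eta\geq0\,:\,\BR^\eta(\sigma)\neq\varnothing}\;
\inf_{\tau\in\BR^\eta(\sigma)}\Pay_0(\sigma,\tau),
\qquad
\ASV(v)=\sup_\sigma\ASV(\sigma)(v).
\]

\begin{example}
Player~1 either moves to the sink $(0,1)$ or lets Player~0 choose between the
sinks $(4,0)$ and $(0,4)$. The $\ASV$ is $0$. Now insert $j\geq2$ fair coins just
before her choice, where both outcomes of a coin lead to the same vertex. She
can choose $(0,4)$ on $2^{j-2}+1$ of the $2^j$ outcomes, and no fewer will
secure his entry. The $\ASV$ becomes $3-2^{2-j}$. So the value depends on how
much randomness the arena supplies.
\end{example}

\paragraph{Zero-sum games}
We use the following classical result.

\begin{theorem}[\cite{LL,Put}]\label{thm:zs}
For every weight function $w$ on a stochastic arena, there are memoryless
strategies $\sigma^*,\tau^*$ such that, for all $v$, $\sigma$ and $\tau$,
\[
\Exp_v^{\sigma^*,\tau}[\MPsup_w]\;\leq\;\Exp_v^{\sigma^*,\tau^*}[\MP_w]
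\;\leq\;\Exp_v^{\sigma,\tau^*}[\MP_w].
\]
If only one player has choices, these strategies and their values are computable
in polynomial time.
\end{theorem}

We call such a pair a \emph{solution} of the zero-sum game with weights $w$. A
proposed solution can be checked in polynomial time by solving two one-player
games.

Let $M(v)$ be the maximum of $\Exp_v[\MP_1]$ over all policies. By
Theorem~\ref{thm:zs}, it is computable in polynomial time and one memoryless
policy attains it from every vertex. At a chance vertex, $M$ is the average of
its values at the successors. At any other vertex it is their maximum.

\paragraph{End components}
An \emph{end component} is a nonempty strongly connected set $C$ of edges that
contains all outgoing edges of its chance vertices. The function $M$ is constant
on $C$. A \emph{flow} on $C$ is a probability vector $f$ on its edges such that
inflow equals outflow at each vertex, and the outflow of each chance vertex is
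split according to $p$. Let $\Poly(C)$ be the convex polygon of all points
$\sum_e f(e)\,(w_0(e),w_1(e))$. A point \emph{dominates} another if it is at
least as large in both coordinates. The next facts are
standard~\cite{dA,BBCFK}. We recall their proof in the Appendix, since we need
the policy in (ii) to be pure.

\begin{proposition}\label{prop:ec}
(i) Under any policy, almost surely the edges taken infinitely often form an end
component $C$, and a point of $\Poly(C)$ dominates $(\MP_0,\MP_1)$.

(ii) Let $z\in\Poly(C)$. From every vertex of $C$, some policy stays in $C$ and
almost surely visits all vertices of $C$ infinitely often and has
$(\MP_0,\MP_1)=z$.
\end{proposition}

\section{Adversarial Stackelberg value for stochastic mean-payoff games}
\label{sec:mp}

The payoffs of a memoryless policy solve a rational linear system. So we can
compute in polynomial time a bound $Q$ on their denominators that is valid for
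all memoryless policies. Put $K=2WQ^2+1$. Let $\mathcal Z(\arena)$ be the
zero-sum game on $\arena$ in which Player~1 maximizes the mean-payoff of
$Kw_1-w_0$.

\begin{theorem}\label{thm:main}
Given a stochastic arena $\arena$, a vertex $v$, a rational $\epsilon>0$ and a
solution of $\mathcal Z(\arena)$, one can compute a rational $\alpha$ with
\[
\alpha\leq\ASV(v)\leq\alpha+\epsilon W
\]
in time polynomial in the size of the input, $1/\epsilon$ and $1/\delta$. If
$\arena$ has no chance vertex, one can compute $\ASV(v)$ exactly, in polynomial
time, from the same solution.
\end{theorem}

The rest of this section proves this theorem.

\paragraph{Threats}
Fix a solution $(\sigma^*,\tau^*)$ of $\mathcal Z(\arena)$. Let $\rho(v)$ and
$t(v)$ be its payoffs from $v$ for Player~0 and Player~1 respectively.

\begin{lemma}\label{lem:threat}
From every vertex $v$, and for all $\sigma$ and $\tau$:
\begin{enumerate}
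\item[(a)] $\Pay_1(\sigma^*,\tau)\leq t(v)$, and equality implies
$\Pay_0(\sigma^*,\tau)\geq\rho(v)$;
\item[(b)] $\Pay_1(\sigma,\tau^*)\geq t(v)$ and
$\Pay_0(\sigma,\tau^*)\leq\rho(v)+K(\Pay_1(\sigma,\tau^*)-t(v))$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $w=Kw_1-w_0$. Every play satisfies $\MP_w\leq K\MP_1-\MP_0\leq\MPsup_w$.
Hence
\begin{equation}\label{eq:saddle}
(K\Pay_1-\Pay_0)(\sigma^*,\tau)\leq Kt(v)-\rho(v)\leq
(K\Pay_1-\Pay_0)(\sigma,\tau^*).
\end{equation}
The first inequality gives $\Pay_1(\sigma^*,\tau)-t(v)\leq 2W/K<Q^{-2}$. For
memoryless $\tau$, this forces $\Pay_1(\sigma^*,\tau)\leq t(v)$. The bound
extends to all $\tau$ by Theorem~\ref{thm:zs}, applied with $\sigma^*$ fixed.
Symmetrically, $\Pay_1(\sigma,\tau^*)\geq t(v)$. The claims on $\Pay_0$ follow
directly from~\eqref{eq:saddle}.
\end{proof}

\paragraph{Witnesses for the $\ASV$}
A \emph{plan} from $v$ is a policy that may also \emph{stop} after any history.
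Stopping at a vertex $u$ pays $(\rho(u),t(u))$. A play that never stops pays
$(\MP_0,\MP_1)$. For a history $h$ that the plan reaches with positive
probability, let $(x(h),y(h))$ be the conditional expected payoff. The plan is a
\emph{witness} if
\[
y(h)>t(\last(h))\quad\text{for every reached history $h$ at which it does not
stop.}
\]

We always have $y(h)\leq M(\last(h))$, because a stop can be replaced by
$(\sigma^*,\tau^*)$. Equality holds throughout the following \emph{generous
witness}: play the memoryless policy that attains $M$, and stop at the first
vertex where $M=t$.

\begin{theorem}\label{thm:witness}
$\ASV(v)$ is the supremum of $x$ over the payoffs $(x,y)$ of witnesses from $v$.
\end{theorem}

\begin{proof}
\emph{From witnesses to strategies.} Take a witness with payoff $(x,y)$. Let
$\sigma$ follow it until it stops or Player~1 departs from it, and play
$\sigma^*$ afterwards. Fix $\tau$. Let $F$ be the set of histories reached under
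$(\sigma,\tau)$ at which one of these two events first occurs. Then
\[
\Pay_1(\sigma,\tau)=y-\sum_{h\in F}\Pr(h)\,\bigl(y(h)-\Exp[\MP_1\mid h]\bigr).
\]
By Lemma~\ref{lem:threat}(a), each term of the sum is nonnegative, and it is
positive at a departure. Player~1 obtains $y$ by following the witness and
playing $\tau^*$ after a stop. So exact best responses exist. They never depart,
and they obtain $t(\last(h))$ after each stop $h$. By
Lemma~\ref{lem:threat}(a), Player~0 obtains at least $\rho(\last(h))$ there.
Thus $\ASV(\sigma)(v)\geq x$.

\emph{From strategies to witnesses.} Let $\tau\in\BR^\eta(\sigma)$. Consider the
plan that follows $(\sigma,\tau)$ and stops at the first history $h$ with
$\Exp^{\sigma,\tau}[\MP_1\mid h]\leq t(\last(h))$. These stops can only raise the
conditional payoffs of Player~1. So the plan is a witness, and its payoff
$(x,y)$ satisfies $y\geq\Pay_1(\sigma,\tau)$.

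Let $\tau'$ follow $\tau$ until the plan stops, and $\tau^*$ afterwards. By
Lemma~\ref{lem:threat}(b), $\Pay_1(\sigma,\tau')\geq y$, so
$\tau'\in\BR^\eta(\sigma)$. Also
$\Pay_1(\sigma,\tau')\leq\Pay_1(\sigma,\tau)+\eta\leq y+\eta$. The same lemma
now gives
\[
\Pay_0(\sigma,\tau')\leq x+K(\Pay_1(\sigma,\tau')-y)\leq x+K\eta.
\]
The infimum in the definition of $\ASV(\sigma)(v)$ is nonincreasing in $\eta$.
We conclude by taking $\eta=0$ if $\BR^0(\sigma)\neq\varnothing$, and by letting
$\eta$ tend to $0$ otherwise.
\end{proof}

\paragraph{From witnesses to finite trees}
We now summarize the long-run behaviour of a witness by leaves. Let
$\Theta=\{t(u)\mid u\in V\}$ and $\theta\in\Theta$. Suppose that $u$ lies in an
end component whose vertices all have $t\leq\theta$, and let $C$ be the largest
one. Put
\[
P_0=\Poly(C)\cap\{y\geq\theta\},\qquad
P(u,\theta)=
\begin{cases}
\mathrm{conv}\bigl(P_0\cup\{(-W,M(u))\}\bigr)&\text{if $C$ has a chance vertex,}\\
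P_0&\text{otherwise.}
\end{cases}
\]
The \emph{basic points} of a vertex $u$ are $(\rho(u),t(u))$, $(-W,M(u))$, and
the points with $y>\theta$ of each polygon $P(u,\theta)$ that is defined.

Write $u\leadsto_\theta u'$ if there is a path from $u$ to $u'$, possibly empty,
whose vertices other than the last are not chance vertices and have
$t\leq\theta$. Let $\Leaf(u)$ consist of the basic points of $u$, together with
the basic points $(x,y)$ of any $u'$ such that $u\leadsto_\theta u'$ for some
$\theta\in\Theta$ with $\theta<y$.

\begin{lemma}\label{lem:leaf}
For all $(x,y)\in\Leaf(u)$ and $\zeta>0$, some witness from $u$ has a payoff
that dominates $(x-\zeta,y)$.
\end{lemma}

\begin{proof}
Prefixing a path on which $t<y$ preserves witnesses, so we may assume that
$(x,y)$ is a basic point of $u$. The first two basic points are handled by
stopping and by the generous witness. For a point of $P_0$ with $y>\theta$, use
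the policy of Proposition~\ref{prop:ec}(ii) and never stop.

In the remaining case, $C$ has a chance vertex and
$(x,y)=(1-q)z+q(-W,M(u))$ with $z\in P_0$ and $0<q<1$. Note that
$M(u)\geq y>\theta$. Take the policy of Proposition~\ref{prop:ec}(ii) for $z$.
It makes infinitely many chance moves almost surely. Let $\zeta'=\zeta/(4W)$ and
choose $N$ with $(1-\delta)^N\leq\zeta'$. Among the histories that end with the
$N$-th chance move, mark a set of total probability in $[q,q+\zeta']$. Next,
enumerate all reached histories as $h_1,h_2,\dots$, and mark a reached extension
of each $h_j$ that has probability at most $\zeta'2^{-j}$.

Follow the policy, and switch to the generous witness at the first marked
history. Before the switch, a later switch always has positive probability, so
$y(h)>\theta$. This plan is therefore a witness. It switches with probability in
$[q,q+2\zeta']$, which gives the required payoff.
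\end{proof}

We measure payoffs from a vertex $u$ in new coordinates. The \emph{value} of
$(x,y)$ is $(x+W)/(2W)\in[0,1]$, and its \emph{deficit} is
$M(u)-y\in[0,2W]$.

An \emph{action} at $u$ is a triple $a=(u,s,\theta)$, where $s$ is a chance
vertex, $\theta\in\Theta$, $u\leadsto_\theta s$ and $t(s)\leq\theta<M(u)$. It
stands for walking to $s$ and making the chance move there. Its \emph{outcomes}
are the edges $e$ leaving $s$, with targets $u_e$. Its \emph{cost} and its
\emph{budget} are
\[
c(a)=M(u)-M(s)\geq0,\qquad D(a)=M(u)-\theta>0.
\]

A \emph{tree} is always finite, and each of its nodes $h$ is located at a vertex
$u$. A leaf carries a point of $\Leaf(u)$, which gives its value $\val(h)$ and
its deficit $d(h)$. An inner node carries an action at $u$, with cost $c(h)$ and
budget $D(h)$, and has one child $h_e$ for each outcome. We set
\[
\val(h)=\sum_e p_e\val(h_e),\qquad d(h)=c(h)+\sum_e p_e\,d(h_e).
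\]
These are the value and the deficit of the expected leaf below $h$, since $M(s)$
is the average of the $M(u_e)$. The value and the deficit of a tree are those of
its root. The tree is \emph{feasible} if $d(h)<D(h)$ at every inner node. In the
old coordinates this condition reads $y>\theta$.

\begin{lemma}\label{lem:trees}
$(\ASV(v)+W)/(2W)$ is the supremum of the values of feasible trees from $v$.
\end{lemma}

\begin{proof}
Take a feasible tree. Replace its actions by their paths and chance moves, and
its leaves by the witnesses of Lemma~\ref{lem:leaf}. No payoff of Player~1
decreases, so the result is a witness. Player~0 loses at most $\zeta$.

Conversely, take a witness and $\zeta>0$. Call \emph{nodes} the initial history
and the reached histories that end with a chance move. A node $h$ is
\emph{final} if a point of $\Leaf(\last(h))$ dominates $(x(h)-\zeta,y(h))$. We
claim that the plan almost surely reaches a final node.

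Suppose first that the plan makes no chance move after the node $h$. It then
follows a single path, along which the conditional payoff is constant. If it
stops, $(x(h),y(h))$ belongs to $\Leaf(\last(h))$. Otherwise the path ends up in
an end component on which $t<y(h)$, and Proposition~\ref{prop:ec}(i) supplies a
dominating point. In both cases $h$ is final.

Now consider a play with infinitely many nodes $h_1,h_2,\dots$. Almost surely,
Proposition~\ref{prop:ec}(i) applies to it, and $(x(h_j),y(h_j))$ converges to
its payoff by martingale convergence. Let $\theta$ be the maximum of $t$ on its
end component, which has a chance vertex. Since $y(h)>\theta$ at infinitely many
prefixes $h$, and $y(h)$ converges almost surely along all prefixes, we have
$\MP_1\geq\theta$. So the payoff is dominated by a point $z=(x_0,y_0)$ of the
corresponding polygon $P_0$.

Take a late prefix $h$ with $t(\last(h))=\theta$, and let $h_j$ be the last node
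that is a prefix of $h$. Then $y(h_j)=y(h)>\theta$. Write $u=\last(h_j)$. If
$y(h_j)\leq y_0$, put $q=0$. Otherwise put $q=(y(h_j)-y_0)/(M(u)-y_0)$. The point
$(1-q)z+q(-W,M(u))$ is a basic point of $u$, and its second coordinate is at
least $y(h_j)$. As $j$ grows, $q$ tends to $0$, because $M$ is constant on the
end component. So $h_j$ is final when $h$ is late enough. This proves the claim.

Cut the tree of nodes at the first final node of each branch, and put the
dominating point there. Cut the remaining branches at depth $N$, using the point
$(-W,M(u))$ at a vertex $u$. Give each inner node the action whose $\theta$ is
the maximum of $t$ on its path. No payoff of Player~1 has decreased, so this
tree is feasible. For large $N$, Player~0 loses at most $2\zeta$.
Theorem~\ref{thm:witness} completes the proof.
\end{proof}

The set $\Leaf(v)$ is a union of polynomially many sets. Each is a point, or a
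polygon given by a linear program and intersected with an open half-plane
$y>\theta$. So the supremum of $x$ on $\Leaf(v)$ is computable by linear
programming. If there is no action, this supremum is $\ASV(v)$. This proves the
last sentence of Theorem~\ref{thm:main}. From now on we assume that actions
exist.

\paragraph{Trees with few tight nodes}
Let $k\leq|V|^2$ be the number of distinct budgets, let $D_{\min}$ be the least
one, and put
\[
\Lambda=\bigl\lceil(2+\lceil\log_2(2W/D_{\min})\rceil)/\delta\bigr\rceil .
\]
This number is polynomial in the size of $\arena$ and $1/\delta$. Bounding the
first $\lceil\ln(2W/D_{\min})/\delta\rceil$ terms by $1$, and the others by a
geometric series, gives
\begin{equation}\label{eq:Lambda}
\sum_{j\geq0}\min\bigl\{1,\,(1-\delta)^j\,2W/D_{\min}\bigr\}\leq\Lambda.
\end{equation}

Fix $0<\epsilon<1$ and put $\gamma=\epsilon/(32k)$. An inner node $h$ is
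\emph{tight} if $d(h)>(1-\gamma)D(h)$. It is a \emph{$D$-node} if $D(h)=D$. We
write $\Pr(h)$ for the probability that a random branch visits $h$. We define
the cost of a leaf to be its deficit. Then $d(h)$ is the expected total cost
from $h$ onwards. In a feasible tree, it follows that for every budget $D$,
\begin{equation}\label{eq:cost}
\Exp[\text{total cost of a branch from its first $D$-node onwards}]\leq D,
\end{equation}
where a branch with no $D$-node contributes $0$.

To \emph{prune} a node $h$ is to replace its subtree by the leaf with value $0$
and deficit $0$, which is available at every vertex. This increases no deficit,
so it preserves feasibility. It lowers the value of the tree by at most
$\Pr(h)$.

\begin{lemma}\label{lem:slack}
Every feasible tree can be pruned so that its value drops by at most $\epsilon$
and the expected number of tight nodes on a branch is at most
$48k\Lambda/\gamma$.
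\end{lemma}

\begin{proof}
Fix a budget $D$. Along each branch, add up the costs, starting with the first
$D$-node. A node whose cost brings the sum to at least $D/2$ is a
\emph{checkpoint}, and the sum restarts from $0$ after it. By~\eqref{eq:cost},
the expected number of checkpoints on a branch is at most $2$.

Mark each checkpoint independently with probability $8\gamma$. Do this for each
of the $k$ budgets, and prune all marked nodes. On average over the marks, the
value drops by at most $16k\gamma=\epsilon/2$.

We bound the number of $D$-nodes that remain tight. In what follows, $d$ refers
to the original tree. For a $D$-node $g$, let $C(g)$ be the set of checkpoints
that are the first at or below $g$ on their branch. For $f\in C(g)$, put
\[
a_{g,f}=\Pr(f\mid g)\,d(f)/D.
\]
Then $\sum_f a_{g,f}\leq d(g)/D<1$. Starting from $g$, a branch pays less than
$D/2$ before it meets $C(g)$ or ends. So if $g$ is tight, then
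$\sum_f a_{g,f}\geq 1/2-\gamma\geq1/4$.

Let $X_g$ be the sum of $a_{g,f}$ over the $f\in C(g)$ that are marked for $D$.
Pruning lowers the deficit of $g$ by at least $DX_g$. So a tight $g$ remains
tight only if $X_g<\gamma$. The mean of $X_g$ is at least $2\gamma$, and its
variance is at most $8\gamma\sum_f a_{g,f}^2$. By Chebyshev's inequality, $g$
remains tight with probability at most $(8/\gamma)\sum_f a_{g,f}^2$.

Let $F$ be the union of the sets $C(g)$. If $f$ is $j$ levels below $g$, then
$a_{g,f}$ is at most the $j$-th term of~\eqref{eq:Lambda}. Hence
\[
\sum_g\Pr(g)\sum_{f\in C(g)}a_{g,f}^2
=\sum_{f\in F}\frac{\Pr(f)\,d(f)}{D}\sum_{g\,:\,f\in C(g)}a_{g,f}
\leq\Lambda\sum_{f\in F}\frac{\Pr(f)\,d(f)}{D}.
\]
Call a $D$-node \emph{leading} if it is the first $D$-node on its branch, or the
first one strictly after a checkpoint. Each $f\in F$ belongs to $C(g)$ for some
leading $g$. Moreover $\sum_{f\in C(g)}\Pr(f)d(f)/D\leq\Pr(g)$. So the last sum
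is at most the expected number of leading nodes, which is at most $2+1=3$.

Pruning creates no tight node. Summing over the budgets, the expected number of
tight nodes is at most $24k\Lambda/\gamma$ on average over the marks. This
number, and the loss in value, each exceed twice their bound with probability
less than $1/2$. So some choice of marks satisfies both requirements.
\end{proof}

\paragraph{The algorithm}
For an integer $L\geq1$, put
\[
S=50k^2(\Lambda+L)/\gamma,\qquad R=\lceil S/\epsilon\rceil,\qquad
\kappa=\gamma/(8L),\qquad \mu=1/\lceil R(L+3)/(\epsilon\delta)\rceil .
\]
We choose the least $L$ with $3R\,2^{-\lfloor\delta L\rfloor}\leq\epsilon$. As
$R$ grows linearly with $L$, the numbers $L$, $R$ and $1/\mu$ are polynomial in
the size of $\arena$, $1/\epsilon$ and $1/\delta$.

Let $G=\{0,\mu,2\mu,\dots,1\}$, and let $\lfloor\cdot\rfloor_\mu$ round down to
$G$. A \emph{table} is a map $T:V\times G\to\mathbb Q_{\geq0}\cup\{\infty\}$. The
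entry $T(u,x)$ is meant to be a deficit with which the value $x$ can be obtained
from $u$. Values are rounded, but deficits never are. For an action $a$, define
\[
\Step_a(T)(x)=c(a)+\min\Bigl\{\sum_e p_e\,T(u_e,x_e)\Bigm|
x_e\in G,\ \sum_e\lfloor p_ex_e\rfloor_\mu=x\Bigr\},
\]
with $\min\varnothing=\infty$. This is computed by dynamic programming over the
outcomes.

For a budget $D$, put $b_D=(1-\gamma/2)D$. An action $a$ is \emph{$D$-light} if
$D(a)\geq D$ and $c(a)\leq\kappa D$. Given a table $U$, the \emph{$D$-process}
is the following Markov decision process. At a vertex $u$, the controller has
two kinds of choices.
\begin{itemize}
\item She may \emph{exit} with any $x\in G$ such that $U(u,x)\leq b_D$. She then
receives $x$, pays $U(u,x)$, and the process ends.
\item She may \emph{attempt} a $D$-light action $a$ at $u$. With probability
$c(a)/(\kappa D)$ she is \emph{interrupted} and must exit at $u$. Otherwise she
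pays $c(a)$ and moves to $u_e$ with probability $p_e$.
\end{itemize}
Our tables satisfy $U(u,0)=0$, so an exit is always available.

Let $H^D_0(u,x)$ be her least expected payment from $u$, over the
\emph{randomized} policies of finite expected duration that receive at least $x$
in expectation. This is the optimum of the standard linear program whose
variables are the expected numbers of uses of each choice~\cite{Kal}. Indeed,
every such policy satisfies the flow conservation equations. Conversely, given a
solution, choose in proportion to its variables. This policy uses each choice at
most as often as the solution prescribes. So it has finite expected duration,
the same exit probabilities and no larger payment.

The algorithm starts with the table $T_0$, where $T_0(u,x)$ is the least deficit
of a point of $\Leaf(u)$ with value at least $x$. If there is such a point, the
minimum is attained and is found by linear programming, since the strict
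constraints defining $\Leaf(u)$ are lower bounds on $y$. For $r=0,\dots,R-1$, it
computes $T_{r+1}$ as follows.
\begin{enumerate}
\item Let $U(u,x)$ be the minimum of $T_r(u,x)$ and of those numbers
$\Step_a(T_r)(x)$, for actions $a$ at $u$, that are less than $D(a)$.
\item For each budget $D$, compute $H_0^D$ from $U$.
\item For each $D$ and $j=0,\dots,L-1$, let $H^D_{j+1}(u,x)$ be the minimum of
the numbers $\Step_a(H^D_j)(x)$, for $D$-light actions $a$ at $u$, and of
$U(u,x)$ if $U(u,x)\leq b_D$.
\item Let $T_{r+1}$ be the pointwise minimum of $U$ and of all tables $H^D_L$.
\end{enumerate}
Step~2 covers arbitrarily many moves with a single rounding. Step~3 places $L$
chance moves in front of every use of Step~2.

\paragraph{Soundness: removing the lotteries}

\begin{lemma}\label{lem:sound}
If $T_r(u,x)<\infty$, then some feasible tree from $u$ has deficit at most
$T_r(u,x)$ and value at least $x-3re^{-\delta L}$.
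\end{lemma}

\begin{proof}
We use induction on $r$. The claim holds for $T_0$. If it holds for $T_r$, then
it holds for $U$ with the same error, since Step~1 checks the budget. It remains
to treat a finite entry $H^D_L(u,x)$. We first build a tree of $D$-light actions
whose leaves are exits. Here an exit with $x'$ at $u'$ counts as a leaf of value
$x'$ and deficit $U(u',x')$.

Unfold Step~3. This gives a tree of depth at most $L$. Its leaves above depth
$L$ are exits, and its leaves at depth $L$ are entries $H_0^D(u_i,x_i)$. Let
$m_i\leq(1-\delta)^L$ be the probability of the $i$-th such entry. If these
entries are read as leaves, the tree has deficit $H^D_L(u,x)$ and value at least
$x$.

\emph{Each entry becomes a lottery over trees.} Take an optimal policy for
$H_0^D(u_i,x_i)$. Let $Z$ be $\exp(B/(\kappa D))$, where $B$ is the total cost of
the actions paid so far, and set $Z$ to $0$ upon interruption. Since
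$(1-s)e^s\leq1$, the process $Z$ is a nonnegative supermartingale. So $B$ ever
exceeds $2L\kappa D$ with probability at most $e^{-2L}$.

Draw in advance, independently for every history, the choices of the policy and
the interruption coin. This gives a random, possibly infinite, tree. Prune each
node whose action would bring $B$ above $2L\kappa D$. Also prune at a depth that
the process reaches with probability at most $e^{-2L}$. We obtain a lottery over
finitely many finite trees. Its mean deficit is at most $H^D_0(u_i,x_i)$, and its
mean value is at least $x_i-2e^{-2L}$.

\emph{One tree is selected from each lottery.} Let the probabilities in all
these lotteries vary over the product of their simplices. Maximize the
$m_i$-weighted sum of the mean values, subject to the $m_i$-weighted sum of the
mean deficits not increasing. There is only one constraint besides the
simplices. So an optimal vertex lies on an edge of the product, and at most one
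of its lotteries is nondegenerate. In that lottery, select a tree of least
deficit. The deficit does not increase, and the value drops by at most
$\max_i m_i\leq e^{-\delta L}$.

The resulting tree has deficit at most $H^D_L(u,x)$ and value at least
$x-3e^{-\delta L}$. On each branch, its actions cost at most
$L\kappa D+2L\kappa D<\gamma D/2$ in total, and the exit has deficit at most
$b_D$. So \emph{whichever trees were selected}, each inner node $h$ satisfies
\[
d(h)<\gamma D/2+b_D=D\leq D(h).
\]
Finally, replace the exits by the feasible trees already obtained for $U$. No
deficit increases, and the value drops by at most $3re^{-\delta L}$.
\end{proof}

\paragraph{Completeness: cutting branches into phases}

\begin{lemma}\label{lem:complete}
Take a feasible tree from $v$ with value $x^*$, in which the expected number of
tight nodes on a branch is at most $48k\Lambda/\gamma$. Then $T_R(v,x)<\infty$
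for some $x\geq x^*-2\epsilon$.
\end{lemma}

\begin{proof}
We cut a random branch into \emph{phases}. The first phase starts at the root,
and each later one starts where the previous one ended, until a leaf is reached.
A phase that starts at an inner node $h$ has \emph{label} $D=D(h)$. If $h$ is
tight, the phase consists of one step. Otherwise it examines the nodes $g$ of
the branch in turn, beginning with $h$, and applies the first rule that fits.
\begin{enumerate}
\item[(a)] If $g$ is a leaf, the phase ends at $g$.
\item[(b)] If $D(g)<D$, the phase ends at $g$.
\item[(c)] If some child of $g$ has deficit above $b_D$, the phase makes one
more step and ends.
\item[(d)] The phase also makes one more step and ends if $c(g)>\kappa D$, or if
$g$ is at least $L$ levels below $h$ and a fresh coin with success probability
$c(g)/(\kappa D)$ succeeds.
\item[(e)] Otherwise the phase goes on to the next node.
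\end{enumerate}
As $h$ is not tight, rule~(c) ensures that every examined node has deficit at
most $b_D$. Whenever rule~(e) applies, the action of $g$ is $D$-light.

\emph{The expected number of phases is at most $S$.} At most one phase ends by
rule~(a). The expected number of phases that start at a tight node is at most
$48k\Lambda/\gamma$.

Fix a label $D$. When rule~(c) applies, the next node has deficit above $b_D$
with probability at least $\delta$. In that case the deficit has crossed the
interval $[(1-\gamma)D,b_D]$ upwards during the phase. The deficits along a
branch form a nonnegative supermartingale. By Doob's upcrossing inequality, the
expected number of such crossings is at most
$(1-\gamma)D/(\gamma D/2)\leq2/\gamma$. So rule~(c) applies with label $D$ at
most $2/(\gamma\delta)$ times in expectation.

A node $g$ is examined at most once with label $D$, and only if it is at or
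below a $D$-node. Rule~(d) then applies with probability at most
$c(g)/(\kappa D)$. By~\eqref{eq:cost}, it applies with label $D$ at most
$1/\kappa=8L/\gamma$ times in expectation.

Rule~(b) is followed by a phase with a smaller label, so it applies at most
$k-1$ times in a row. Since $\Lambda\geq2/\delta$, the expected number of phases
is at most
\[
k\Bigl(1+\frac{48k\Lambda}{\gamma}+\frac{2k}{\gamma\delta}
+\frac{8kL}{\gamma}\Bigr)\leq S.
\]

\emph{One round of the algorithm accounts for one phase.} Start the cutting
procedure at a node $h$. Collect the value of the leaf if it is reached within
$r$ phases, and collect $0$ otherwise. Let $x_r(h)$ be the expected amount
collected. By Markov's inequality, $x_R(\mathrm{root})\geq x^*-S/R\geq
x^*-\epsilon$.

Say that a table $T$ \emph{covers} a number $x$ at a node $g$ \emph{with error}
$\beta$ if $T(u,x')\leq d(g)$ for some $x'\in G$ with $x'\geq x-\beta$, where $u$
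is the vertex of $g$. Suppose that $T$ covers numbers $x_e$ at the children of
$g$ with error $\beta$. Then $\Step_a(T)$, for the action $a$ of $g$, covers
$\sum_ep_ex_e$ at $g$ with error $\beta+\mu/\delta$, as there are at most
$1/\delta$ outcomes.

We prove by induction that $T_r$ covers $x_r(h)$ at every node $h$ with error
\[
\beta_r=\mu+r(L+2)\mu/\delta.
\]
For leaves this follows from $T_r\leq T_0$. For inner nodes and $r=0$ it follows
from $T_0(u,0)=0$. Assume the claim for $r$. By feasibility, the table $U$ of
Step~1 covers, with error $\beta'=\beta_r+\mu/\delta$, both $x_r(g)$ at every
node $g$ and $\sum_ep_ex_r(g_e)$ at every inner node $g$. If $h$ is tight, the
latter number at $h$ is $x_{r+1}(h)$, and we are done.

Otherwise consider the phase that starts at $h$, with label $D$. Let $\phi(g)$
be the expected amount collected within $r+1$ phases, given that this phase
examines $g$. Thus $\phi(h)=x_{r+1}(h)$. If rule (a) or (b) applies at $g$, the
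conditional amount is $x_r(g)$. If rule (c) or (d) applies, it is
$\sum_ep_ex_r(g_e)$. In each case an entry of $U$ covers it. This entry is at
most $d(g)\leq b_D$, so it is an allowed exit.

Let $g$ be examined exactly $L$ levels below $h$. From $g$, the rest of the phase
defines a policy of the $D$-process of bounded duration. The coins of rule~(d)
are its interruptions, and it exits with the entries just described. It receives
at least $\phi(g)-\beta'$ in expectation. By backward induction on the equation
defining $d$, it pays at most $d(g)$ in expectation. So $H_0^D$ covers $\phi(g)$
at $g$ with error $\beta'+\mu$.

At the $L$ levels above, no coin is tossed. An examined node there either yields
an allowed exit or has a $D$-light action and passes to its children. These are
the two options of Step~3. Going up level by level, $H_L^D$ covers $\phi(h)$ at
$h$ with error $\beta'+\mu+L\mu/\delta\leq\beta_{r+1}$. This completes the
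induction. The lemma follows because $\beta_R\leq\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\hat x$ be the largest $x\in G$ with $T_R(v,x)<\infty$. By
Lemmas~\ref{lem:trees}--\ref{lem:complete} and the choice of $L$,
\[
\hat x-\epsilon\;\leq\;\frac{\ASV(v)+W}{2W}\;\leq\;\hat x+3\epsilon.
\]
So $\alpha=2W(\hat x-\epsilon)-W$ has error at most $8\epsilon W$, and it
suffices to run the algorithm with $\epsilon/8$.

The algorithm computes polynomially many entries. It remains to bound their bit
size. The finite entries are at most $2W$; for the tables $H^D_j$ this is because
the actions of the $D$-process cost at most $\kappa D$ in expectation. In each
linear program of Step~2, the table $U$ only determines the objective and the
set of available exits. So a basic optimal solution has polynomial bit size,
independently of $U$. Hence each new entry is an affine combination of earlier
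entries, with coefficients whose common denominator has polynomial bit size. The
product of these denominators over all entries is a common denominator of all
entries, and it has polynomial bit size.
\end{proof}

\paragraph{Consequences}
The \emph{gap problem} of~\cite{FGR} asks to distinguish $\ASV(v)>c+\epsilon$
from $\ASV(v)<c-\epsilon$. A solution of $\mathcal Z(\arena)$ can be found by
enumeration, or guessed and checked. This gives the following.

\begin{corollary}
On all stochastic arenas, $\ASV(v)$ can be computed to any given precision. If
$W/\epsilon$ and $1/\delta$ are polynomially bounded, the gap problem is in
$\mathsf{NP}\cap\mathsf{coNP}$ as a promise problem.
\end{corollary}

Recent preprints solve zero-sum stochastic mean-payoff games in polynomial time
when the number of chance vertices is fixed~\cite{LXF}, and their threshold
problem in quasi-polynomial time in general~\cite{OAI}. Our proofs do not depend
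on them. Some dependence on zero-sum games is unavoidable. Indeed, if
$w_0=-w_1$, every witness has $x\leq-y\leq-t(v)$, with equality for the witness
that stops at once. So $\ASV(v)$ is then the zero-sum value.

\section{Discounted-sum games and lower bounds}\label{sec:ds}

\paragraph{Discounted sums as stochastic mean-payoffs}
In the discounted-sum games of~\cite{FGR}, the arena is deterministic and a play
$e_0e_1\cdots$ pays $\sum_j\lambda^jw_i(e_j)$ to Player~$i$, for a rational
$0<\lambda<1$. Best responses always exist~\cite{FGR}, and the $\ASV$ is defined
from them.

We use the standard translation into chance moves~\cite{ZP}. Replace each edge
$e$ by a move to a new chance vertex. This vertex goes to the target of $e$ with
probability $\lambda$, and to the sink $(w_0(e),w_1(e))$ otherwise. Edges other
than the loops at sinks have weights $(0,0)$. Only one outcome of each chance
move continues the game, so the strategies of the two games correspond exactly.
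All payoffs are multiplied by $1-\lambda$, and so is the $\ASV$.

\begin{corollary}\label{cor:ds}
The $\ASV$-gap problem for deterministic discounted-sum games is solvable in
time polynomial in the size of the input, $W/\epsilon$, $1/\lambda$ and
$1/(1-\lambda)$.
\end{corollary}

\begin{proof}
The translated arena $\arena$ has $\delta=\min\{\lambda,1-\lambda\}$. The game
$\mathcal Z(\arena)$ is a zero-sum discounted game. Strategy iteration solves it
in time polynomial in its size and $1/(1-\lambda)$~\cite{HMZ}. Now apply
Theorem~\ref{thm:main} with precision $(1-\lambda)\epsilon/W$.
\end{proof}

\paragraph{Hardness}
The \emph{target discounted-sum problem} asks, for rationals $a,b,g$ and
$0<\lambda<1$, whether $g=\sum_j\lambda^jz_j$ for some sequence with all
$z_j\in\{a,b\}$. Its decidability was left open in~\cite{BHO}. Item~(ii) below
uses a knapsack gadget in the manner of~\cite{LC,FGR}. Item~(iii) adapts the
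reduction given in~\cite{FGR} for the cooperative value.

\begin{theorem}\label{thm:hard}
\begin{enumerate}
\item[(i)] Deciding $\ASV(v)>0$ is \textsf{PSPACE}-hard for deterministic
discounted-sum games with $\lambda=1/2$, and for mean-payoff games with fair
coins.
\item[(ii)] Approximating $\ASV(v)$ within $1/2$ is \textsf{NP}-hard for
mean-payoff games with fair coins and binary weights, even if the only cycles
are the loops at sinks.
\item[(iii)] The target discounted-sum problem reduces to deciding
$\ASV(v)\geq c$, both in deterministic discounted-sum games and in stochastic
mean-payoff games.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i) and (iii), the translation above lets us treat only discounted sums.
Parallel edges can be removed by storing the last edge in the vertex.

(i) Consider a finite automaton with a queue of exactly $n$ bits, initially all
zero, where $n$ is given in unary. Each transition removes a specified front bit
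$a$ and appends a bit $b$. It is \textsf{PSPACE}-hard to decide whether a final
state is reachable with an all-zero queue, since such an automaton simulates a
linear-space machine by rotating its tape.

Give a transition the weight $w=2^na-b$. Take a path of $m$ transitions
$(a_j,b_j)$, $0\leq j<m$, from the initial state, ignoring the queue. Put
$a_j=0$ for $j\geq m$ and $b_j=0$ for $j<0$. The discounted sum of the path is
\[
s=\sum_{j<m}2^{-j}(2^na_j-b_j)=2^n\sum_{j<m+n}2^{-j}(a_j-b_{j-n}).
\]
The digits $a_j-b_{j-n}$ lie in $\{-1,0,1\}$. By considering the last nonzero
one, we see that $s=0$ iff they all vanish. This holds iff the path respects the
queue and leaves it all zero. Also, $s$ is an integer multiple of $2^{1-m}$.

In the game, Player~1 first either moves with weights $(-1,0)$ to the sink
$(0,0)$, or enters the automaton with weights $(0,0)$. Player~0 owns all states
of the automaton, and a transition has weights $(-w,w)$. From each state she may
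move to the sink $(0,0)$. This move has weights $(1,1)$ from a final state and
$(0,0)$ from any other.

We have $\ASV(v)>0$ iff some play from the initial state of the automaton gives
both players a positive payoff. A play that leaves from a final state after $m$
transitions pays $(-s+2^{-m},\,s+2^{-m})$. Both coordinates are positive iff
$s=0$. On all other plays the two payoffs sum to $0$. This proves (i).

(ii) Take a Partition instance $a_1,\dots,a_n\in\mathbb N$ with sum $2B>0$,
padded with zeros so that $n$ is a power of two. Player~1 either moves to the
sink $(0,2B-1)$ or enters a tree of fair coins that selects $i$ uniformly.
Player~0 then chooses between the sinks $(2na_i,0)$ and $(0,2na_i)$. Let $s$ be
the sum of the $a_i$ for which she chooses the second sink. Entering pays
$(4B-2s,\,2s)$, so Player~1 enters iff $s\geq B$. Hence $\ASV(v)=2B$ if the
instance is positive, and $\ASV(v)\leq2B-2$ otherwise.

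(iii) Let $m=\max\{a,b\}+1$. Player~1 either moves with weights
$(-\lambda g-1,\lambda g)$ to the sink $(0,0)$, or moves with weights $(0,0)$ to
a vertex of Player~0. This vertex has loops $(-a,a)$ and $(-b,b)$, and an edge
$(-m,m)$ to the sink $(-m,m)$. The weights can be scaled to integers.

A strategy of Player~0 fixes the discounted sum $s$ of $w_1$ from her vertex. It
guarantees $-\lambda s$ if $s>g$, and at most $-\lambda g-1$ otherwise. So
$\ASV(v)\geq-\lambda g$ iff $g$ is a limit of such sums $s>g$.

Let $X$ be the compact set of sums of sequences over $\{a,b\}$. If $g\in X$,
Player~0 can follow its sequence for $j$ steps and then move to the sink. These
sums exceed $g$ and tend to it. Conversely, only finitely many plays reach the
sink within $j$ steps, and the sums of all other plays are within $O(\lambda^j)$
of $X$. So every limit of distinct sums belongs to $X$.
\end{proof}

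\appendix
\section{Appendix}

\subsection*{Proof of Proposition~\ref{prop:ec}}

(i) By the strong law of large numbers, almost surely every chance vertex that
is visited infinitely often uses its outgoing edges with frequencies $p_e$. The
edges taken infinitely often then form an end component $C$. Every accumulation
point of the empirical edge frequencies is a flow on $C$, and its image in
$\Poly(C)$ dominates the two lower limits.

(ii) Each extreme flow on $C$ is the stationary flow of a recurrent class of a
memoryless policy~\cite{Put}. Extend this policy to $C$ so that it reaches the
class almost surely from every vertex. We can thus write $z=\sum_iq_iz_i$ as a
finite convex combination, where $z_i$ is the payoff of a memoryless policy
$\pi_i$ on $C$ with a single recurrent class.

Play in rounds $j=1,2,\dots$. In round $j$, first spend $|V|$ steps heading for
a target vertex along shortest paths in $C$. The targets cycle through the
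vertices of $C$. Each attempt succeeds with probability at least $\delta^{|V|}$,
so almost surely all vertices are visited infinitely often. Then play each
$\pi_i$ for $\lfloor q_ij\rfloor$ steps.

By the Poisson equation for $\pi_i$, the weight vector of a step under $\pi_i$
is $z_i$, plus a difference of bounded potentials, plus a bounded martingale
difference. In the first $N$ steps there are $O(\sqrt N)$ rounds, each of length
$O(\sqrt N)$. So the total weight is $Nz+O(\sqrt N)$ plus a martingale with
bounded increments. This martingale is $o(N)$ almost surely, and the averages
converge to $z$. \qed

\end{document}
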